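\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Exact Worst-Case Tail Probability\\ under a Higher Moment of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the largest value of $\P(X\ge t)$ over all laws with $\E X=0$, $\E|X|^r=1$ and $\E|X|^p\le\kappa$, for all real orders $1<r<p$, all budgets $\kappa$ and all real thresholds $t$. The same theorem holds for a general class of even moment functions, which includes exponential and entropy constraints. Whenever the value is below $1$, there is exactly one worst-case law, and it has two or three atoms. Li, Han, Jiang and Gao (2026) gave a four-regime map for $(r,p)=(2,4)$ and $t>0$, in which one regime depends on the unproved solvability of an algebraic system. We show that the four regimes occur for every pair of orders and that the central system always has exactly one solution. We prove their conjecture that the one-sided and two-sided worst cases merge under higher even moments, and we allow any number of simultaneous constraints. Finally, we show that their sextic value at $(t,\kappa)=(\frac12,2)$ has Galois group $S_6$, so it cannot be written in radicals. No proof relies on a computer.
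\end{abstract}

\section{Introduction}\label{sec:intro}

Cantelli's inequality, $\P(X\ge t)\le 1/(1+t^2)$ for $t>0$, is the best tail bound for a variable known only to have mean $0$ and variance $1$. Usually one more moment is available, and its order depends on the problem. Normal approximation assumes a third absolute moment, sum-of-squares estimation assumes an even moment, and heavy-tailed models may allow only a moment of order $2+\varepsilon$, or no variance at all. To cover these cases together we study
\[
\Cl(\kappa)=\{X:\ \E X=0,\ \ \E\psi(X)=1,\ \ \E\phi(X)\le\kappa\},
\]
where $\psi,\phi$ are even and $\phi''/\psi''$ increases away from the origin. The main example is $\psi=|x|^r$, $\phi=|x|^p$ with $1<r<p$. Our question is:
\begin{center}
\emph{how large can $\P(X\ge t)$ be on $\Cl(\kappa)$, and which law makes it largest?}
\end{center}
We write $V_1(t,\kappa)$ for the supremum.

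For $(r,p)=(2,4)$ and $t>0$, \citet[Theorem~3.1]{li2026} describe $V_1$ by four regimes. Three have closed forms. In the fourth, their value is valid provided that a certain system has a solution, which they check at finitely many points. Their proofs factor quartic polynomials and are tied to these two orders. The classical theory of Chebyshev systems \citep{karlin1966} does not give the general answer directly either. The functions $1,x,\psi,\phi$ do not form such a system on $\R$, because an even combination of them can have four zeros. Table~\ref{tab:closest} lists the nearest results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
work & data besides the mean & thresholds & answer\\
\midrule
\citet{kleer2024} & one convex moment & $t>0$ & exact\\
\citet{lesley2003} & orders $(2,4)$ & $t\le0$ & a bound, with sharp constant at $0$\\
\citet{veraar2008} & orders $(1,p)$, $(2,4)$ & $t=0$ & exact\\
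 & orders $(2,p)$ & $t=0$ & a bound\\
\citet{he2010} & orders $(2,4)$ & $t>0$ & tight bounds\\
\citet{li2026} & orders $(2,4)$ & $t\ge0$ & exact, one regime conditional\\
\midrule
this paper & all orders $1<r<p$, and more & $t\in\R$ & exact, with uniqueness\\
\bottomrule
\end{tabular}
\caption{Earlier results. Lower bounds on $\P(X>s)$ are listed at $t=-s$.}
\label{tab:closest}
\end{table}

\paragraph{The map.}
The budget determines four points $-\beta<\tau\le\beta<J(\beta)$. Up to $-\beta$ the value is $1$. The rest of the line splits as follows, with the regime names of \citet{li2026}.
\begin{itemize}
\item \textbf{Regime I (tongue), $\beta\le t\le J(\beta)$.} The $\phi$-moment does not lower the value.
\item \textbf{Regime II (tail), $t>J(\beta)$.} The worst law has atoms $-a,a,t$.
\item \textbf{Regime IIIa (plateau), $\tau\le t<\beta$.} One two-point law is worst throughout.
\item \textbf{Regime IIIb (central), $-\beta<t<\tau$.} The worst law has atoms $-c,t,b$.
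\end{itemize}
The central regime is the main difficulty. We show that its tangency conditions define a surface $c=C(t,b)$, independent of $\kappa$ and increasing in both variables. For fixed $t$, this gives a path of three-point laws, each optimal for its own budget, and the path passes through each relevant budget once.

\paragraph{Three consequences.}
The results answer three questions left open in \citet[Section~6]{li2026}. First, their central system is uniquely solvable on the whole central regime. Second, the one-sided and two-sided values agree beyond the tongue for every even moment, as they conjectured. Third, radicals of higher order cannot express the central value; they had excluded nested square roots.

\paragraph{Related work.}
Matching a majorant of the indicator with a discrete law is a classical method \citep{isii1962,karlin1966,bertsimas2005}. We take the shapes of the extremal laws from the quartic case in \citet{li2026}. That case was studied earlier by \citet{he2010}. As we recall it, their tight bound for $t>0$ already has the same four cases, the last written as a minimization in one variable. We have not rechecked their text, and we claim no priority for the \emph{value} of $V_1$ when $(r,p)=(2,4)$ and $t\ge0$.

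At $t=0$, the constants $2\sqrt3-3$ and $(3\sqrt3-3)/2$ appear in \citet{lesley2003}, and \citet[Proposition~2.3]{veraar2008} gives the quartic answer for all $\kappa$. For orders $(2,p)$, \citet[Remark~2.4]{veraar2008} extracts from \citet{he2008} the bound
\begin{equation}\label{eq:hlnz}
\P(X>0)\ \ge\ \kappa^{-2/(p-2)}\min_{0<u<1}u^{-1}\bigl(u^{p-1}+(1-u)^{p-1}\bigr)^{2/(p-2)}.
\end{equation}
Our map shows for which budgets this is sharp. With a single convex moment, the two-point laws and the resulting tail bound are in \citet[Proposition~2.3 and Theorem~3.3]{kleer2024}; this is our Regime I value. The two-sided problem with one budget is a classical moment problem for $|X|$ \citep{wald1939,karlin1966}.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{(General map.)} Theorem~\ref{thm:map} gives the value and the extremal law for every admissible pair and every real threshold.
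\item \textbf{(Collapse.)} Theorem~\ref{thm:family} proves the conjecture for arbitrary families of constraints, and shows that three atoms always suffice.
\item \textbf{(Explicit cases.)} Proposition~\ref{prop:power} gives the transition constants for all orders. Theorem~\ref{thm:quartic} reduces the quartic central regime to one sextic and computes a Galois group.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the definitions and Section~\ref{sec:results} states the results. Applications and discussion follow. Appendix~\ref{app:facts} lists the external facts, Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:worked} checks two instances in rational numbers.

\section{Setup: moment classes, certificates, and contact sets}\label{sec:setup}

\begin{assumption}[Admissible pair]\label{asm}
The functions $\psi,\phi:\R\to\R$ are even, $C^1$ on $\R$, and $C^2$ on $\R\setminus\{0\}$. Moreover:
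\begin{itemize}
\item[(A1)] $\psi(0)=0$, $\psi(1)=1$, $\psi''>0$ off $0$, and $\psi'(x)\to\infty$ as $x\to\infty$;
\item[(A2)] $R=\phi''/\psi''$ is strictly increasing on $(0,\infty)$ and tends to $\infty$.
\end{itemize}
\end{assumption}

The pair $(|x|^r,|x|^p)$ is admissible for $1<r<p$. So is $\psi=x^2$ together with $\cosh\lambda x$, $e^{\lambda x^2}$ ($\lambda>0$) or $x^2\log x^2$. Both second derivatives have constant sign near $0$, so they are integrable there.

\paragraph{The class and its values.}
By Lemma~\ref{lem:two}, $\phi$ is a strictly convex function of $\psi$. Hence $\Cl(\kappa)$ is empty for $\kappa<\phi(1)$ and contains only the uniform law on $\{\pm1\}$ for $\kappa=\phi(1)$. We assume $\kappa>\phi(1)$ and put
\[
V_1(t,\kappa)=\sup_{\Cl(\kappa)}\P(X\ge t),\qquad V_2(t,\kappa)=\sup_{\Cl(\kappa)}\P(|X|\ge t).
\]
Call a signed measure \emph{normalized} if it has mass $1$, mean $0$ and $\psi$-moment $1$. Let $L_{y,z}$ be the affine function that agrees with $\psi$ at $y$ and $z$. Three distinct points $x,y,z$ carry exactly one normalized signed measure, and its weight at $x$ is
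\begin{equation}\label{eq:weights}
w_x=\frac{1-L_{y,z}(0)}{\psi(x)-L_{y,z}(x)}.
\end{equation}
Indeed, by strict convexity the three functions $(\psi-L_{y,z})/(\psi(x)-L_{y,z}(x))$ are well defined and form a Lagrange basis of the span of $1$, the identity and $\psi$. For the variance, $w_x=(1+yz)/((x-y)(x-z))$.

\paragraph{Certificates.}
\begin{definition}\label{def:cert}
A \emph{certificate} for a Borel set $T$ is a function $q=\lambda_0+\lambda_1x+\lambda_2\psi+\lambda_3\phi$ with $\lambda_3\ge0$ and $q\ge\one_T$ on $\R$. Its \emph{contact set} is $Z=\{q=\one_T\}$. A law $\mu\in\Cl(\kappa)$ \emph{matches} $q$ if $\mu(Z)=1$ and $\lambda_3(\E_\mu\phi-\kappa)=0$.
\end{definition}

\begin{lemma}[Weak duality and uniqueness]\label{lem:dual}
If $\mu$ matches $q$, then $\mu$ maximizes the mass of $T$ over $\Cl(\kappa)$. If also $|Z|\le3$, then $\mu$ is the only maximizer.
\end{lemma}
\begin{proof}
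For $\nu\in\Cl(\kappa)$ we have $\nu(T)\le\E_\nu q\le\lambda_0+\lambda_2+\lambda_3\kappa=\E_\mu q=\mu(T)$. Equality forces $\nu(Z)=1$. If $|Z|\le3$, then \eqref{eq:weights} determines $\nu$.
\end{proof}

\paragraph{Notation.}
Lemmas~\ref{lem:two}, \ref{lem:tail} and~\ref{lem:surface} show that the following objects are well defined.

For $x>0$, let $\rho_x$ be the normalized two-point law with an atom at $x$. Its other atom is $-J(x)$. Thus
\[
\frac{J(x)\psi(x)+x\,\psi(J(x))}{x+J(x)}=1,\qquad
\pi(x):=\rho_x(\{x\})=\frac{J(x)}{x+J(x)},\qquad K(x):=\E_{\rho_x}\phi .
\]
Let $\beta=\beta(\kappa)\in(0,1)$ solve $K(\beta)=\kappa$. For the variance, $J(x)=1/x$ and $\pi(x)=1/(1+x^2)$.

For $t>1$ and $0\le v\le1/\psi(t)$, define $a(v)\in[0,1]$ by $v\psi(t)+(1-v)\psi(a(v))=1$, and set
\begin{equation}\label{eq:U}
k_t(v)=v\phi(t)+(1-v)\phi(a(v)),\qquad U(t,\kappa)=\max\{v\in[0,1/\psi(t)]:k_t(v)\le\kappa\}.
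\end{equation}

For $b>0$ and $|t|\le b\le c$, put
\begin{equation}\label{eq:AS}
A(b,c)=\frac{\phi'(b)+\phi'(c)}{\psi'(b)+\psi'(c)},\qquad
S(t,b)=\frac{\phi(t)-\phi(b)+(b-t)\phi'(b)}{\psi(t)-\psi(b)+(b-t)\psi'(b)},
\end{equation}
with $S(b,b)=R(b)$. Let $C(t,b)$ be the unique $c\ge b$ with $A(b,c)=S(t,b)$. Finally, let $\tau=\tau(\kappa)\in(-\beta,\beta]$ solve $C(\tau,\beta)=J(\beta)$, and set $\tau=\beta$ if there is no solution.

\section{Main results}\label{sec:results}

\subsection{The one-sided map}

\begin{theorem}[The tail map of an admissible pair]\label{thm:map}
Let $(\psi,\phi)$ be admissible, $\kappa>\phi(1)$ and $t\in\R$. If $t\le-\beta$, then $V_1(t,\kappa)=1$. Otherwise $V_1(t,\kappa)<1$, and there is exactly one extremal law, as follows.
\begin{itemize}
\item[\textup{(I)}] \textbf{\textup{(Tongue.)}} If $\beta\le t\le J(\beta)$, then $V_1=\pi(t)$, with extremal law $\rho_t$.
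\item[\textup{(II)}] \textbf{\textup{(Tail.)}} If $t>J(\beta)$, then $V_1=U(t,\kappa)$, which is the unique $v\in(0,\pi(t))$ with $k_t(v)=\kappa$. With $a=a(v)$, the extremal law is
\begin{equation}\label{eq:muv}
\mu_v=v\,\delta_t+\tfrac12\bigl(1-v-\tfrac{vt}{a}\bigr)\delta_a+\tfrac12\bigl(1-v+\tfrac{vt}{a}\bigr)\delta_{-a}.
\end{equation}
\item[\textup{(IIIa)}] \textbf{\textup{(Plateau.)}} If $\tau\le t<\beta$, then $V_1=\pi(\beta)$, with extremal law $\rho_\beta$.
\item[\textup{(IIIb)}] \textbf{\textup{(Central.)}} If $-\beta<t<\tau$, there is exactly one pair $(b,c)$ with $|t|<b<c$ such that the weights \eqref{eq:weights} on $\{-c,t,b\}$ are positive and
\begin{equation}\label{eq:system}
A(b,c)=S(t,b),\qquad w_{-c}\,\phi(c)+w_t\,\phi(t)+w_b\,\phi(b)=\kappa .
\end{equation}
These weights form the extremal law, and $V_1=1-w_{-c}$. Along $c=C(t,b)$, the weights are positive on an interval of $b$, and the $\phi$-moment is strictly increasing on that interval.
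\end{itemize}
The function $V_1$ is continuous on $\R\times(\phi(1),\infty)$. There are constants $\phi(1)<\kappa^{**}<\kappa^*$ such that $\tau<\beta$ if and only if $\kappa<\kappa^*$, and $\tau\le0$ if and only if $\kappa\le\kappa^{**}$.
\end{theorem}

\begin{proof}[Proof sketch]
Regimes I and II come from tangent lines to convex functions. In Regime III the certificate is an affine image of $H=\phi-A\psi+Bx$, which by (A2) is convex, then concave, then convex. The choice $A=A(b,c)$ allows both $-c$ and $b$ to be critical points, and $A\le S(t,b)$ says that $H(t)\ge H(b)$. So every point of the surface $c=C(t,b)$ with $|t|<b$ gives a certificate. Monotonicity of $C$ locates the points where the weights are positive. The intermediate value theorem then gives existence, and Lemma~\ref{lem:dual} gives uniqueness. The full proof is in Appendix~\ref{app:map}.
\end{proof}

\paragraph{Reading the map.}
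For $(\psi,\phi)=(x^2,x^4)$ one finds $K(x)=x^2-1+x^{-2}$, the tail value $(\kappa-1)/((t^2-1)^2+\kappa-1)$, and $\tau=\min\{\beta,\sqrt{2(\beta^{-2}-1)}-\beta\}$. For $t>0$ this is the map of \citet{li2026}. For every pair, the last clause of (IIIb) means that the central value can be found by bisection.

\subsection{Several budgets and the collapse}

Fix $\psi$. Let $(\psi,\phi_i)$, $i\in I$, be a nonempty family of admissible pairs, with budgets $\kappa_i>\phi_i(1)$. Let $W_1(t)$ and $W_2(t)$ be the suprema of $\P(X\ge t)$ and $\P(|X|\ge t)$ over normalized laws that meet all the budgets. Write $U_i,K_i,\beta_i$ for the quantities attached to $(\phi_i,\kappa_i)$.

\begin{theorem}[Collapse and three-point reduction]\label{thm:family}\leavevmode
\begin{itemize}
\item[\textup{(a)}] For $t>1$,
\[
W_2(t)=\inf_{i}U_i(t,\kappa_i),\qquad W_1(t)=\min\{\pi(t),W_2(t)\}.
\]
If $t\ge J(\beta_i)$ for some $i$, then $W_1(t)=W_2(t)$. For finite $I$, equality holds at no other $t>0$.
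\item[\textup{(b)}] For every $t\in\R$, $W_1(t)$ is the infimum of the values in Theorem~\ref{thm:map} over all finite convex combinations $(\phi,\kappa)$ of the $(\phi_i,\kappa_i)$. It is attained by a law with at most three atoms.
\end{itemize}
\end{theorem}

With $\psi=x^2$ and $\phi_m=x^{2m}$, part (a) proves the conjecture in open direction (v) of \citet{li2026}, for one even moment or for any set of them.

\subsection{Power moments and the threshold $t=0$}

Let $\psi=|x|^r$ and $\phi=|x|^p$. For $\theta>1$, let $\gamma=\gamma(\theta)>1$ solve $1+\gamma^{p-1}=\theta(1+\gamma^{r-1})$, and put
\[
\Lambda(\theta)=\theta\Bigl(\frac{1+\gamma}{\gamma+\gamma^r}\Bigr)^{(p-r)/r},\qquad
\theta_0=\frac{r(p-1)}{p(r-1)},\qquad \theta_1=\frac{p-1}{r-1}.
\]

\begin{proposition}[Transition constants]\label{prop:power}
We have $\kappa^{**}=\Lambda(\theta_0)$ and $\kappa^*=\Lambda(\theta_1)$. For $\kappa\le\kappa^{**}$, $V_1(0,\kappa)=\pi(\beta)$. For $\kappa\ge\kappa^{**}$, with $\gamma=\gamma(\theta_0)$,
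\begin{equation}\label{eq:zero}
V_1(0,\kappa)=1-\frac{1}{\gamma+\gamma^r}\Bigl(\frac{\theta_0}{\kappa}\Bigr)^{r/(p-r)}.
\end{equation}
\end{proposition}

For $r=2$, the minimum in \eqref{eq:hlnz} is at $u=\gamma/(1+\gamma)$ and gives the same constant. So that bound is sharp for $\kappa\ge\kappa^{**}$, and the plateau value replaces it for smaller budgets. Two cases with $r=2$ are:
\begin{center}
\begin{tabular}{cccc}
\toprule
$p$ & $\kappa^{**}$ & $\kappa^*$ & $1-V_1(0,\kappa)$ for $\kappa\ge\kappa^{**}$\\
\midrule
$3$ & $\frac43\sqrt{\sqrt7-2}$ & $2\sqrt{\sqrt2-1}$ & $16\big/\bigl((17+7\sqrt7)\kappa^2\bigr)$\\[3pt]
$4$ & $(3\sqrt3-3)/2$ & $3/2$ & $(2\sqrt3-3)/\kappa$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The central regime under bounded kurtosis}

\begin{theorem}[The quartic central regime]\label{thm:quartic}
Let $(\psi,\phi)=(x^2,x^4)$, $-\beta<t<\tau$ and $t\ne0$. Write $\Delta=z^2+2z-2$.
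\begin{itemize}
\item[\textup{(a)}] The equation
\begin{equation}\label{eq:sextic}
\kappa\Delta^3=t^2\Delta\,(z^4+2z^3-8z+8)+4t^4(1-z)(2-z^2)
\end{equation}
has exactly one root $z\in(0,1)$ for which $c=2t/\Delta$ and $b=c(1-z^2/2)$ satisfy $c>0$, $bc>1$, $ct<1$ and $bt>-1$. At this root,
\begin{equation}\label{eq:Vz}
V_1(t,\kappa)=1-\frac{\Delta\bigl(\Delta+t^2(2-z^2)\bigr)}{t^2z(2-z)(2+z)^2}.
\end{equation}
\item[\textup{(b)}] If $t>0$, system \textup{(S)} of \citet[Section~3.4]{li2026} has exactly one solution.
\item[\textup{(c)}] The minimal polynomial of $V_1(\frac12,2)$ over $\Q$ has degree $6$ and Galois group $S_6$. In particular, this number cannot be expressed in radicals over $\Q$.
\end{itemize}
\end{theorem}

\section{Applications}\label{sec:apps}

\paragraph{Exact lower bounds.}
The class is invariant under $X\mapsto-X$, and $\P(X>s)=1-\P(-X\ge-s)$. So Theorem~\ref{thm:map} also gives the best anticoncentration inequality.

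\begin{corollary}\label{cor:lower}
For every $s\in\R$, $\ \min_{\Cl(\kappa)}\P(X>s)=1-V_1(-s,\kappa)$. This is positive if and only if $s<\beta(\kappa)$.
\end{corollary}

For orders $(2,4)$ and $s\ge0$, this is the exact form of the problem of \citet{lesley2003}. Their main bound is $(2\sqrt3-3)/\kappa-1.397\,s/\sqrt\kappa+0.0231\,s/\kappa^{3/2}$. At $s=\frac12$ and $\kappa=\frac{151}{108}$ it is negative, whereas the minimum is $\frac15$ (Appendix~\ref{app:worked}).

\paragraph{Third and sixth moments.}
For these two orders the tail equation reduces to a quadratic.

\begin{corollary}\label{cor:closed}
Let $\psi=x^2$ and $t>1/\beta$. If $\phi=|x|^3$, then $V_1=V_2$ is the least positive root of
\[
(t^6-3t^4+2\kappa t^3)v^2-(2\kappa t^3-3t^2+\kappa^2)v+\kappa^2-1=0 .
\]
If $\phi=x^6$, then $V_1=V_2=y/(1+y)$, where $s=t^2-1$ and
\[
y=\frac{s+3-\sqrt{(s+3)^2-4(\kappa-1)/s}}{2s}.
\]
\end{corollary}

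\section{Discussion}\label{sec:disc}

\paragraph{What the map says.}
The four regimes do not depend on the algebra of quartics. They follow from symmetry and the monotonicity of $\phi''/\psi''$. Both properties survive positive combinations of constraints, which explains why further budgets require no further atoms.

\paragraph{Limitations.}
The moment functions must be even, and the order $r=1$ is excluded. In general the values are given by monotone scalar equations. Theorem~\ref{thm:quartic}(c) shows that formulas in radicals are unavailable even for kurtosis, although we determine the Galois group at one point only.

\paragraph{Open directions.}
Natural next cases are different moment orders on the two sides of the mean, and the event that $X$ leaves an asymmetric interval. The latter would connect $V_1$ with $V_2$ where they differ.

\begin{thebibliography}{99}
\bibitem[Bertsimas and Popescu(2005)]{bertsimas2005} D.~Bertsimas and I.~Popescu. Optimal inequalities in probability theory: a convex optimization approach. \emph{SIAM J. Optim.} 15:780--804, 2005.
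\bibitem[Billingsley(1999)]{billingsley1999} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.
\bibitem[Dixon and Mortimer(1996)]{dixon1996} J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem[He et~al.(2008)]{he2008} S.~He, Z.-Q. Luo, J.~Nie and S.~Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. \emph{SIAM J. Optim.} 19:503--523, 2008.
\bibitem[He et~al.(2010)]{he2010} S.~He, J.~Zhang and S.~Zhang. Bounding probability of small deviation: a fourth moment approach. \emph{Math. Oper. Res.} 35:208--232, 2010.
\bibitem[Isii(1962)]{isii1962} K.~Isii. On sharpness of Tchebycheff-type inequalities. \emph{Ann. Inst. Statist. Math.} 14:185--197, 1962.
\bibitem[Karlin and Studden(1966)]{karlin1966} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem[Kleer et~al.(2024)]{kleer2024} P.~Kleer, J.~S.~H. van Leeuwaarden and B.~Verseveldt. Distribution-free expectation operators for robust pricing and stocking with heavy-tailed demand. arXiv:2409.17962, 2024.
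\bibitem[Lesley and Rotar(2003)]{lesley2003} F.~D. Lesley and V.~I. Rotar. Some remarks on lower bounds of Chebyshev's type for half-lines. \emph{J. Inequal. Pure Appl. Math.} 4(5), Article 96, 2003.
\bibitem[Li et~al.(2026)]{li2026} X.~Li, A.~Han, J.~Jiang and J.~Gao. The exact worst-case tail probability under bounded kurtosis. arXiv:2607.05226, 2026.
\bibitem[Luenberger(1969)]{luenberger1969} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem[Neukirch(1999)]{neukirch1999} J.~Neukirch. \emph{Algebraic Number Theory}. Springer, 1999.
\bibitem[Veraar(2008)]{veraar2008} M.~Veraar. A note on optimal probability lower bounds for centered random variables. arXiv:0803.0727, 2008.
\bibitem[Wald(1939)]{wald1939} A.~Wald. Limits of a distribution function determined by absolute moments and inequalities satisfied by absolute moments. \emph{Trans. Amer. Math. Soc.} 46:280--306, 1939.
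\end{thebibliography}

\appendix

\section{External facts}\label{app:facts}

We use Prokhorov's theorem, the portmanteau theorem, and convergence of uniformly integrable moments \citep{billingsley1999}. We also use the following three facts, the last two only for Theorem~\ref{thm:quartic}(c).

\begin{fact}[Multipliers; {\citealp[\S8.3]{luenberger1969}}]\label{fact:lagrange}
Let $f,G_1,\dots,G_n$ be real affine functions on a convex set $\Omega$. Suppose that all $G_i$ are negative at some common point, and that $W=\sup\{f:G_i\le0\text{ for all }i\}$ is finite. Then there are $\lambda_i\ge0$ with $f-\sum_i\lambda_iG_i\le W$ on $\Omega$.
\end{fact}

\begin{fact}[Hensel; {\citealp[Chapter~II, \S\S4 and 7]{neukirch1999}}]\label{fact:hensel}
Let $f\in\mathbb Z_\ell[z]$ have nonzero reduction $\bar f_1\bar f_2$ modulo the prime $\ell$, with coprime factors. Then $f=f_1f_2$ with these reductions and $\deg f_1=\deg\bar f_1$. If $\bar f_1$ is irreducible, then $f_1$ is irreducible over $\Q_\ell$, and its splitting field is unramified and cyclic of degree $\deg f_1$.
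\end{fact}

\begin{fact}[Jordan; {\citealp[\S3.3]{dixon1996}}]\label{fact:jordan}
A primitive subgroup of $S_n$ that contains a transposition is $S_n$.
\end{fact}

\section{Deferred proofs}\label{app:proofs}

We often use the \emph{chord property} of a strictly convex function: the height of a chord at a fixed interior point increases strictly when either endpoint moves outward.

\subsection{Two-point laws and compactness}

\begin{lemma}\label{lem:two}\leavevmode
\begin{itemize}
\item[\textup{(a)}] On $(0,\infty)$, the function $g=\phi'/\psi'$ satisfies $g<R$, is strictly increasing, and tends to $\infty$. Hence $\phi=F\circ\psi$, where $F$ is strictly convex on $[0,\infty)$, $F'(\psi(x))=g(x)$ for $x>0$, and $F(y)/y\to\infty$.
\item[\textup{(b)}] $J$ is a continuous decreasing involution of $(0,\infty)$ with $J(1)=1$. For $x,y>0$, the number $L_{-y,x}(0)-1$ has the sign of $y-J(x)$, and also that of $x-J(y)$.
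\item[\textup{(c)}] $K\circ J=K$, and on $(0,1]$ the function $K$ decreases continuously and strictly from $\infty$ to $\phi(1)$. So $K(x)\le\kappa$ if and only if $\beta\le x\le J(\beta)$.
\item[\textup{(d)}] $\Cl(\kappa)$ is weakly compact.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\phi'(0)=\psi'(0)=0$, $g(x)$ is the average of $R$ over $(0,x)$ with weight $\psi''$. So $g<R$ and $g'=\psi''(R-g)/\psi'>0$. L'H\^opital's rule gives $g\to\infty$. The statements about $F$ follow by the chain rule.

(b) The function $L_{-y,x}(0)=(y\psi(x)+x\psi(y))/(x+y)$ is continuous and symmetric in $(x,y)$. It is strictly increasing in each variable by the chord property. It tends to $0$ as $y\to0$ and to $\infty$ as $y\to\infty$. So it equals $1$ at a unique $y=J(x)$, and $J$ is a strictly decreasing involution. A monotone bijection of $(0,\infty)$ is continuous.

(c) The law $\rho_{J(x)}$ is the reflection of $\rho_x$. For $x<1$, $K(x)$ is the height at $1$ of the chord of $F$ over $[\psi(x),\psi(J(x))]$. As $x$ decreases, both endpoints move outward. As $x\to0$, the left endpoint tends to $0$ and the slope tends to $\infty$.

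(d) The class is tight because $\E\psi=1$. The function $\phi$ is bounded below, and $\phi/\psi$ and $\psi/|x|$ tend to $\infty$. So $x$ and $\psi$ are uniformly integrable on the class, and $\mu\mapsto\E_\mu\phi$ is lower semicontinuous. Hence the class is closed.
\end{proof}

\subsection{The tongue and tail certificates}

\begin{lemma}\label{lem:cantelli}
For $t>0$ there is a certificate for $[t,\infty)$ with $\lambda_3=0$ and contact set $\{-J(t),t\}$. Every normalized law satisfies $\P(X\ge t)\le\pi(t)$.
\end{lemma}

\begin{proof}
Let $h$ be $\psi$ minus its tangent line at $-J(t)$. Then $h$ is positive away from $-J(t)$ and strictly increasing to its right. Take $q=h/h(t)$. All normalized laws give $q$ the same expectation, namely $\E_{\rho_t}q=\pi(t)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $t>1$ and $U=U(t,\kappa)$.
\begin{itemize}
\item[\textup{(a)}] The function $k_t$ is continuous and strictly increasing, with $k_t(0)=\phi(1)$. Also $\pi(t)<1/\psi(t)$ and $k_t(\pi(t))=K(t)$.
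\item[\textup{(b)}] For $0\le v\le\pi(t)$, the measure $\mu_v$ in \eqref{eq:muv} is a normalized law. For $0\le v\le1/\psi(t)$, so is $\tilde\mu_v=\frac v2(\delta_t+\delta_{-t})+\frac{1-v}2(\delta_{a(v)}+\delta_{-a(v)})$. Both have $\phi$-moment $k_t(v)$, and neither depends on $\phi$.
\item[\textup{(c)}] $V_2(t,\kappa)=U$. If $U<1/\psi(t)$, there is a certificate for $[t,\infty)$ with contact set $\{\pm a(U),t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The number $\psi(a(v))=(1-v\psi(t))/(1-v)$ decreases strictly from $1$ to $0$. The value $k_t(v)$ is the height at $1$ of the chord of $F$ over $[\psi(a(v)),\psi(t)]$, so the chord property applies. Since $\rho_t$ is normalized, $\pi(t)\psi(t)<1$ and $a(\pi(t))=J(t)$.

(b) The function $(1-v)a(v)-vt$ is decreasing and vanishes at $\pi(t)$. So the weights of $\mu_v$ are nonnegative for $v\le\pi(t)$. The moment identities follow from the definitions.

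(c) The law $\tilde\mu_U$ gives $V_2\ge U$. If $U=1/\psi(t)$, Markov's inequality gives equality. Otherwise $k_t(U)=\kappa$ and $a=a(U)\in(0,1)$. Put
\[
h(x)=F(\psi(x))-F(\psi(a))-F'(\psi(a))\bigl(\psi(x)-\psi(a)\bigr).
\]
This function is even, positive away from $\pm a$, and strictly increasing on $[a,\infty)$. So $h/h(t)$ is a certificate for $\{|x|\ge t\}$, matched by $\tilde\mu_U$. It is also a certificate for $[t,\infty)$, with the stated contact set.
\end{proof}

\subsection{The tangency surface}

For $0<b<c$, write $A=A(b,c)$ and
\[
B=A\psi'(b)-\phi'(b),\qquad H(x)=\phi(x)-A\psi(x)+Bx .
\]
By \eqref{eq:AS}, $H'(b)=H'(-c)=0$.

\begin{lemma}[Shape]\label{lem:shape}
Suppose $A\le R(b)$. Then $-c$ is the only global minimizer of $H$. There is $m\in(0,b]$ such that $H'>0$ on $(-c,m)\cup(b,\infty)$ and $H'<0$ on $(m,b)$.
\end{lemma}

\begin{proof}
The number $A$ is a strict convex combination of $g(b)<g(c)$. So $A>g(b)$ and $B>0$. The odd function $u=\phi'-A\psi'$ satisfies
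\[
H'=u+B,\qquad u(b)=-B,\qquad u(c)=B,\qquad u'=\psi''(R-A).
\]
Since $g(b)$ is an average of $R$ over $(0,b)$ and $g(b)<A\le R(b)$, there is $e\in(0,b]$ with $R(e)=A$. So $u$ decreases strictly from $0$ on $[0,e]$ and increases strictly on $[e,\infty)$.

It follows that $u<B$ on $[0,c)$ and $u>B$ on $(c,\infty)$. As $H'(-x)=B-u(x)$, we get $H'<0$ on $(-\infty,-c)$ and $H'>0$ on $(-c,0]$. For $x>0$ we have $H(x)=H(-x)+2Bx>H(-c)$. This proves the first claim.

On $[0,\infty)$, $H'$ starts at $B>0$, decreases strictly to $H'(e)\le H'(b)=0$, and then increases strictly. Let $m$ be its zero in $(0,e]$.
\end{proof}

For $-b\le t<b$, let $D=D(t,b)>0$ be the denominator of $S$ in \eqref{eq:AS}. Integration by parts gives
\[
D=\int_t^b(x-t)\psi''(x)\,dx,\qquad S(t,b)=\frac1D\int_t^b(x-t)\psi''(x)R(x)\,dx .
\]
Since $R$ is even and $|x|<b$ on $(t,b)$, we have $S(t,b)<R(b)$. The same formula shows that $S$ is continuous at the points $(b,b)$. Since $H'(b)=0$,
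\begin{equation}\label{eq:gap}
H(t)-H(b)=D(t,b)\bigl(S(t,b)-A(b,c)\bigr).
\end{equation}

\begin{lemma}[Certificate]\label{lem:cert}
Let $|t|<b<c$ and $A(b,c)\le S(t,b)$. Then
\[
q=\frac{H-H(-c)}{H(b)-H(-c)}
\]
is a certificate for $[t,\infty)$. Its contact set is $\{-c,t,b\}$ if $A=S$, and $\{-c,b\}$ otherwise.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:shape} applies because $A\le S<R(b)$. So the denominator is positive, and $q>0$ away from $-c<t$. By \eqref{eq:gap}, $q(t)\ge1$, with equality exactly when $A=S$. Now let $x>t$ and $x\ne b$. If $x\ge m$, then $H(x)>H(b)$. If $x<m$, then $H(x)>H(t)\ge H(b)$. In both cases $q(x)>1$.
\end{proof}

\begin{lemma}[Monotone surface]\label{lem:surface}
On $\{b>0,\ |t|\le b\}$, the function $C$ is well defined, continuous, and strictly increasing in each variable. We have $C(-b,b)=b$, and $C(t,b)>b$ for $t>-b$. For $c\ge b$, the inequality $A(b,c)\le S(t,b)$ is equivalent to $c\le C(t,b)$.
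\end{lemma}

\begin{proof}
\emph{Step 1: existence.} For $c\ge b$ we have $A\le g(c)<R(c)$, so
\[
\partial_cA=\frac{\psi''(c)\,(R(c)-A)}{\psi'(b)+\psi'(c)}>0 .
\]
Also $A(b,b)=g(b)$ and $A(b,c)\ge\frac12(g(b)+g(c))\to\infty$. For $-b\le t<b$, the terms linear in $b-t$ cancel in
\[
D\,\bigl(S-g(b)\bigr)=F(\psi(t))-F(\psi(b))-F'(\psi(b))\bigl(\psi(t)-\psi(b)\bigr).
\]
By strict convexity, this is zero for $t=-b$ and positive for $|t|<b$. Moreover $S(b,b)=R(b)>g(b)$. This gives existence, uniqueness and the last two assertions. The function $C$ is continuous because $A$ and $S$ are continuous and $A$ is strictly increasing in $c$.

\emph{Step 2: monotonicity in $t$.} On $\{|t|<b\}$ the function $S$ is $C^1$. By the implicit function theorem so is $C$, and at $c=C(t,b)$,
\[
\partial_cA\cdot\partial_tC=\partial_tS,\qquad \partial_cA\cdot\partial_bC=\partial_bS-\partial_bA .
\]
Using $S=A$, we compute
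\[
\partial_tS=\frac{\phi'(t)-\phi'(b)-A\,(\psi'(t)-\psi'(b))}{D}=\frac{H'(t)}{D}.
\]
Lemma~\ref{lem:shape} applies, and $H(t)=H(b)$ by \eqref{eq:gap}. Since $H$ decreases strictly on $[m,b]$, this forces $t<m$. As $t>-c$, we get $H'(t)>0$.

\emph{Step 3: monotonicity in $b$.} Again using $S=A$,
\[
\partial_bS-\partial_bA=\psi''(b)\,\bigl(R(b)-S\bigr)\Bigl(\frac{b-t}{D}-\frac1{\psi'(b)+\psi'(c)}\Bigr).
\]
Since $\psi(t)<\psi(b)$, we have $D<(b-t)\psi'(b)$. So all three factors are positive. In each variable, strict monotonicity extends to the boundary by continuity.
\end{proof}

\subsection{Proof of the map}\label{app:map}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
The function $C(\cdot,\beta)$ increases continuously and strictly from $C(-\beta,\beta)=\beta<J(\beta)$. So $\tau$ is well defined, and for $|t|<\beta$,
\begin{equation}\label{eq:tau}
t\ge\tau\iff C(t,\beta)\ge J(\beta).
\end{equation}
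If $t\le-\beta$, the law $\rho_{J(\beta)}\in\Cl(\kappa)$ has both atoms in $[t,\infty)$, so $V_1=1$. In each other case we give a matched certificate with at most three contact points. Lemma~\ref{lem:dual} then yields optimality and uniqueness. Each of these laws has an atom below $t$, so $V_1<1$.

\medskip\noindent\textbf{Regime I.}
By Lemma~\ref{lem:two}(c), $\rho_t\in\Cl(\kappa)$. It matches the certificate of Lemma~\ref{lem:cantelli}.

\medskip\noindent\textbf{Regime II.}
Here $t>1$ and $k_t(0)<\kappa<K(t)=k_t(\pi(t))$. So $0<U<\pi(t)$ and $k_t(U)=\kappa$. The law $\mu_U$ matches the certificate of Lemma~\ref{lem:tail}(c).

\medskip\noindent\textbf{Regime IIIa.}
By \eqref{eq:tau} and Lemma~\ref{lem:surface}, Lemma~\ref{lem:cert} applies with $(b,c)=(\beta,J(\beta))$. The law $\rho_\beta$ has $\phi$-moment $\kappa$ and matches that certificate.

\medskip\noindent\textbf{Regime IIIb.}
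Now $|t|<\beta$ and $C(t,\beta)<J(\beta)$. For $b>|t|$, put $c=C(t,b)$. Let $\nu_b$ be the normalized signed measure on $\{-c,t,b\}$, and let $k(b)$ be its $\phi$-moment. The weights and $k$ are continuous in $b$.

\emph{Step 1: the weights.} In \eqref{eq:weights}, the denominator is negative at the middle point $t$ and positive at the outer points. By Lemma~\ref{lem:two}(b), $w_t$ has the sign of $C(t,b)-J(b)$. This difference is strictly increasing in $b$, negative at $\beta$, and positive at $1$. Let $b_0\in(\beta,1)$ be its zero.

For the outer weights, note that $L_{y,z}(0)\le\psi(0)=0$ unless $0$ lies strictly between $y$ and $z$.
\begin{itemize}
\item If $t>0$, then $w_{-c}>0$, and $w_b$ has the sign of $J(t)-C(t,b)$. This decreases strictly to $-\infty$, and at $b_0$ it equals $J(t)-J(b_0)>0$. Let $b_1>b_0$ be its zero.
\item If $t<0$, then $w_b>0$, and $w_{-c}$ has the sign of $J(|t|)-b$. Let $b_1=J(|t|)>1$.
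\item If $t=0$, both outer weights are positive. Let $b_1=\infty$.
\end{itemize}
In each case, all three weights are positive exactly when $b_0<b<b_1$.

\emph{Step 2: existence.} We have $\nu_{b_0}=\rho_{b_0}$, so $k(b_0)=K(b_0)<K(\beta)=\kappa$. If $t\ne0$, then $\nu_{b_1}$ is $\rho_{|t|}$ or its reflection, so $k(b_1)=K(|t|)>\kappa$. If $t=0$, then $w_b\psi(b)+w_{-c}\psi(c)=1$. Since $(F(y)-F(0))/y$ is increasing, this gives
\[
k(b)-\phi(0)\ge\frac{\phi(b)-\phi(0)}{\psi(b)}\longrightarrow\infty\qquad(b\to\infty).
\]
So $k(b)=\kappa$ for some $b\in(b_0,b_1)$.

\emph{Step 3: optimality and uniqueness.} For every $b\in(b_0,b_1)$, the law $\nu_b$ matches the certificate of Lemma~\ref{lem:cert} at the budget $k(b)$. It is therefore the only maximizer over $\Cl(k(b))$. Different values of $b$ give different laws, so $k$ is injective on $(b_0,b_1)$. By continuity and Step 2, $k$ is strictly increasing there. This proves (IIIb).

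\medskip\noindent\textbf{The two constants.}
The functions $C(b,b)-J(b)$ and $C(0,b)-J(b)$ are continuous and strictly increasing, and the first exceeds the second. Both are positive at $b=1$. Both tend to $-\infty$ as $b\to0$, because $C\le C(1,1)$ there. So they have unique zeros $\beta^*<\beta^{**}$ in $(0,1)$. Now $\tau<\beta$ means $\beta>\beta^*$, and $\tau\le0$ means $\beta\ge\beta^{**}$. Take $\kappa^*=K(\beta^*)$ and $\kappa^{**}=K(\beta^{**})$.

\medskip\noindent\textbf{Continuity.}
Mixing laws shows that $V_1(t,\cdot)$ is concave. Its values lie in $[0,1]$, so it is locally Lipschitz on $(\phi(1),\infty)$, uniformly in $t$. It remains to treat the nonincreasing function $V_1(\cdot,\kappa)$.

Let $t_n\uparrow t$. By Lemma~\ref{lem:two}(d), the maximizers at $t_n$ have a subsequential limit $\mu\in\Cl(\kappa)$. The portmanteau theorem gives $\mu([t_j,\infty))\ge\lim_nV_1(t_n,\kappa)$ for each $j$. Letting $j\to\infty$ proves left continuity.

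For right continuity, let $\mu^\delta$ be a finitely supported maximizer at $t$, translated by $\delta>0$. The normalized law $\sigma$ on $\{-2,0,2\}$ has positive weights. Fix $\varepsilon\in(0,1)$. For small $\delta$, we can adjust these weights to get a law $\sigma_\delta\to\sigma$ such that $(1-\varepsilon)\mu^\delta+\varepsilon\sigma_\delta$ is normalized. Once $\delta$ is small enough, this mixture has $\phi$-moment at most $\kappa+O(\varepsilon)$. It gives $[t+\delta,\infty)$ mass at least $V_1(t,\kappa)-\varepsilon$. The Lipschitz bound yields $V_1(t+,\kappa)\ge V_1(t,\kappa)-O(\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Several budgets and the collapse}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
(a) Let $t>1$ and $v=\inf_iU_i(t,\kappa_i)$. Lemmas~\ref{lem:cantelli} and~\ref{lem:tail}(c) give $W_2\le v$ and $W_1\le\min\{\pi(t),v\}$. By Lemma~\ref{lem:tail}(a,b), the laws $\tilde\mu_v$ and $\mu_{\min\{\pi(t),v\}}$ meet every budget, and they attain these bounds. Further,
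\[
U_i(t,\kappa_i)\le\pi(t)\iff K_i(t)\ge\kappa_i\iff t\ge J(\beta_i).
\]
This proves the assertions about equality for $t>1$. For $0<t\le1$, the uniform law on $\{\pm1\}$ gives $W_2=1>\pi(t)\ge W_1$.

(b) A convex combination $(\phi,\kappa)$ is admissible and has $\kappa>\phi(1)$. Its class contains every law that meets all the budgets, so its value is at least $W_1(t)$.

Suppose first that $I$ is finite. Apply Fact~\ref{fact:lagrange} to the normalized laws with all $\phi_i$-moments finite. The uniform law on $\{\pm1\}$ is strictly feasible, so there are $\lambda_i\ge0$ with
\[
\mu([t,\infty))-\sum_i\lambda_i(\E_\mu\phi_i-\kappa_i)\le W_1(t)
\]
for all such $\mu$. Form the convex combination with coefficients proportional to the $\lambda_i$, or any combination if they all vanish. Insert its finitely supported maximizer from Theorem~\ref{thm:map}. This shows that its value is at most $W_1(t)$, hence equal to it.

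The feasible set is compact and $\mu\mapsto\mu([t,\infty))$ is upper semicontinuous, so $W_1(t)$ is attained. An attaining law is also a maximizer for the combination. If $W_1(t)<1$, it has at most three atoms, by uniqueness in Theorem~\ref{thm:map}. If $W_1(t)=1$, then $t\le-\beta$ for $\beta=\max_i\beta_i$, and $\rho_{J(\beta)}$ is feasible and optimal.

For general $I$, let $w\ge W_1(t)$ be the infimum of the values of the finite subfamilies. For each nonempty finite subfamily, consider its feasible laws with at most three atoms and with $\mu([t,\infty))\ge w$. This set is nonempty. It is compact, because the laws with at most three atoms form a weakly closed set. These sets have the finite intersection property. A law in their intersection meets every budget, so $W_1(t)=w$ and both claims follow.
\end{proof}

\subsection{Power moments}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
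From \eqref{eq:AS},
\[
A(b,\gamma b)=\frac pr\cdot\frac{1+\gamma^{p-1}}{1+\gamma^{r-1}}\,b^{p-r},\qquad
S(0,b)=\frac pr\,\theta_0\,b^{p-r},\qquad S(b,b)=\frac pr\,\theta_1\,b^{p-r}.
\]
By Step 1 of Lemma~\ref{lem:surface}, $\gamma(\theta)$ is well defined, $C(0,b)=\gamma(\theta_0)b$ and $C(b,b)=\gamma(\theta_1)b$.

Let $\gamma=\gamma(\theta)$. Consider a normalized law on $\{-\gamma b,0,b\}$ with mass $w$ at $-\gamma b$. Its mass at $b$ is $\gamma w$, so
\begin{equation}\label{eq:hom}
wb^r(\gamma+\gamma^r)=1,\qquad \E|X|^p=wb^p(\gamma+\gamma^p)=\theta\,b^{p-r}.
\end{equation}
If there is no mass at $0$, then $w=1/(1+\gamma)$ and $\E|X|^p=\Lambda(\theta)$. The laws $\rho_{\beta^*}$ and $\rho_{\beta^{**}}$ are of this kind, with $\theta=\theta_1$ and $\theta=\theta_0$. This gives the two constants. For $\kappa\le\kappa^{**}$, the threshold $0$ lies in the plateau. For $\kappa\ge\kappa^{**}$, the extremal law at $0$ satisfies \eqref{eq:hom} with $\theta=\theta_0$ and $\E|X|^p=\kappa$. Solving for $w$ gives \eqref{eq:zero}.
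\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Both values equal $U$, the least positive solution of $k_t(v)=\kappa$. For $p=3$, $k_t(v)=vt^3+(1-vt^2)^{3/2}(1-v)^{-1/2}$. So $(\kappa-vt^3)^2(1-v)-(1-vt^2)^3$ is positive on $[0,U)$ and zero at $U$. Its cubic terms cancel, leaving the stated quadratic.

For $p=6$, put $y=v/(1-v)$. Under $\mu_v$, the variable $X^2-1$ takes the values $s$ and $-ys$. Its first three moments are $0$, $s^2y$ and $s^3y(1-y)$. So $k_t(v)-1=3s^2y+s^3y(1-y)$, and we take the smaller root in $y$.
\end{proof}

\subsection{The sextic and its Galois group}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
(a) Here $A=2(b^2-bc+c^2)$ and $S=t^2+2tb+3b^2$, so $A=S$ reads $2c(c-b)=(b+t)^2$. With $z=(b+t)/c$, this becomes
\[
b=c(1-z^2/2),\qquad t=c\Delta/2 .
\]
Since $b+t=cz$ and $b-t=c(1-z)(2+z)$, the conditions $|t|<b<c$ mean $c>0$ and $0<z<1$. By \eqref{eq:weights}, the weights are positive exactly when $bc>1$, $ct<1$ and $bt>-1$.

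Let $e_1=-c(1-z)$, $e_2=tb-c^2z$ and $e_3=-ctb$ be the elementary symmetric functions of $-c,t,b$. On these points $X^3=e_1X^2-e_2X+e_3$. So $\E X^3=e_1+e_3$, and
\[
\E X^4=e_1(e_1+e_3)-e_2=c^2(1-z+z^2)-tb+c^2(1-z)\,tb .
\]
Substituting $c^2=4t^2/\Delta^2$ and $tb=t^2(2-z^2)/\Delta$ turns $\E X^4=\kappa$ into \eqref{eq:sextic}. So the roots described in (a) correspond one-to-one to the pairs in Theorem~\ref{thm:map}(IIIb). Finally, $w_{-c}=(1+tb)/((c+t)(c+b))$, with $c+t=cz(2+z)/2$ and $c+b=c(4-z^2)/2$. This gives \eqref{eq:Vz}.

\medskip
(b) System (S) asks for a normalized law on $\{-c,t,b\}$, with $0<t<b<c$ and fourth moment $\kappa$. It also asks for $\lambda_4>0$ and $k_2\ge0$ such that
\[
q=\lambda_4(x+c)^2\bigl((x-c)^2+k_2\bigr)
\]
satisfies $q(t)=q(b)=1$, $q'(b)=0$, and $q\ge1$ on $[t,\infty)$. The certificate of Lemma~\ref{lem:cert} is a nonnegative quartic with no cubic term and a double zero at $-c$, so it has this form. This gives a solution. Conversely, the law in any solution is extremal by Lemma~\ref{lem:dual}, so it is our three-atom law. Then $q'(b)=0$ fixes $k_2$, and $q(b)=1$ fixes $\lambda_4$.

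\medskip
(c) The point $(\frac12,2)$ is central, because $2>\kappa^*=\frac32$ and $\beta(2)=(\sqrt5-1)/2>\frac12$. Multiplying \eqref{eq:sextic} by $4$ gives $f(z)=0$, where
\[
f=7z^6+44z^5+46z^4-117z^3-87z^2+162z-50 .
\]
Its reductions are
\begin{align*}
f&\equiv z^2(z^4+z+1) &&\pmod 2,\\
f&\equiv (z^3+z^2)^2+1 &&\pmod 3,\\
f&\equiv 2(z-2)^2(z^3-z^2-1) &&\pmod 7.
\end{align*}
Let $G$ be the Galois group of $f$ over $\Q$. It contains the Galois group over each $\Q_\ell$ as a permutation subgroup.

\emph{The prime $2$.} The quartic $z^4+z+1$ is irreducible modulo $2$. By Fact~\ref{fact:hensel}, $f$ factors over $\Q_2$ into a quadratic and an irreducible quartic with unramified cyclic splitting field. The quadratic is Eisenstein, since $4\nmid50$, so its splitting field is ramified. The two fields are linearly disjoint, and the local group is the product of their groups. So $G$ contains a transposition and a $4$-cycle.

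\emph{The prime $3$.} By the previous step, a proper factorization of $f$ over $\Q$ would have a quadratic factor. This would persist modulo $3$. But $f$ has no root modulo $3$, as $-1$ is not a square. Its remainders on division by the three monic irreducible quadratics $z^2+1$, $z^2+z+2$, $z^2+2z+2$ are $2z+1$, $2z+2$, $2$. So $f$ is irreducible and $G$ is transitive.

\emph{The prime $7$.} The cubic $z^3-z^2-1$ has no root modulo $7$. Applying Fact~\ref{fact:hensel} twice, $f$ factors over $\Q_7$ into an irreducible cubic, a quadratic and a linear factor. The local group therefore has an element of order $3$, which must be a $3$-cycle.

A $3$-cycle preserves no partition of six points into three pairs, and a $4$-cycle preserves no partition into two triples. So $G$ is primitive, and $G=S_6$ by Fact~\ref{fact:jordan}.

By \eqref{eq:Vz}, $V_1(\frac12,2)\in\Q(z)$. If this number were rational, clearing the denominator in \eqref{eq:Vz} would give a rational equation for $z$ of degree at most $4$ with nonzero constant term. That contradicts irreducibility. By primitivity, no field lies strictly between $\Q$ and $\Q(z)$. So $V_1(\frac12,2)$ generates $\Q(z)$, and its minimal polynomial has Galois group $S_6$, which is not solvable.
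\end{proof}

\section{Worked instances}\label{app:worked}

Both instances have $\psi=x^2$ and lie in the central regime.

\paragraph{A third moment.}
Let $\phi=|x|^3$ and $(t,\kappa)=(\frac25,\frac{838}{625})$. The law with weights $\frac{11}{40},\frac{14}{40},\frac{15}{40}$ at $-\frac85,\frac25,\frac45$ is normalized and has $\E|X|^3=\kappa$. Here $H=|x|^3-2x^2+\frac{32}{25}x$, and
\[
H-\tfrac{32}{125}=(x-\tfrac25)(x-\tfrac45)^2\quad(x\ge0),\qquad
H+\tfrac{384}{125}=(x+\tfrac85)^2(\tfrac65-x)\quad(x\le0).
\]
Also $H\ge0$ on $[0,\infty)$. So $q=(125H+384)/416$ is a certificate, and
\[
V_1=\frac{125(\kappa-2)+384}{416}=\frac{29}{40}.
\]
Cantelli's bound at this threshold is $\frac{25}{29}$.

\paragraph{A negative threshold.}
Let $\phi=x^4$ and $(t,\kappa)=(-\frac12,\frac{151}{108})$, which corresponds to $z=\frac12$ in Theorem~\ref{thm:quartic}. The extremal law has weights $\frac15,\frac25,\frac25$ at $-\frac43,-\frac12,\frac76$. The certificate comes from the identity
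\[
(x+\tfrac43)^2\bigl((x-\tfrac43)^2+\tfrac7{18}\bigr)=\tfrac{125}{48}+(x+\tfrac12)(x+\tfrac{11}6)(x-\tfrac76)^2 .
\]
The left side has expectation at most $\kappa-\frac{19}6+\frac{104}{27}=\frac{25}{12}$. So $V_1=\frac{25}{12}\cdot\frac{48}{125}=\frac45$, and by Corollary~\ref{cor:lower} the least value of $\P(X>\frac12)$ on this class is $\frac15$.

\end{document}
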